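# Linear Convergence of a Sparse Secant Method for Incomplete Factorizations: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconsider Walter's theorem on the linear convergence of a sparse secant update of incomplete LU factors. The theorem is false as printed. Under its hypotheses the iteration can break down, and the error can grow even if both initial factors and all subsequent upper factors are arbitrarily close to the exact ones. We therefore assume that both factors stay close to the exact ones during the iteration, a property which the original proof uses but does not establish. Linear convergence then follows in a few lines, without auxiliary lemmas or assumptions on the sparsity structure. If the update is safeguarded, closeness of the initial factors suffices.

**Key Words:** incomplete factorization, sparse secant update, linear convergence, counterexample.

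**AMS(MOS) Subject Classifications:** 65F10, 65F50

**Contents**

1. Introduction
2. The Incomplete Factorization and its Secant Update
3. Convergence Analysis
4. Examples
5. Conclusion

## 1. Introduction

An incomplete factorization in the sense of MEIJERINK/VAN DER VORST [4] provides a cheap iteration for a sparse linear system

$$Ax=b. \tag{1.1}$$

Each step also yields a product $As$, which can be used to correct the factors. Secant methods for non-symmetric systems (1.1) were studied in [3], and the underlying sparse update goes back to SCHUBERT [5]. For nonlinear equations, direct updates of factors are due to DENNIS/MARWIL [6] and JOHNSON/AUSTRIA [7], see also MARTÍNEZ [8].

WALTER [1] proposed to correct both incomplete factors row by row. His main result [1, Theorem 8] states that the error then contracts in every step, provided the upper factors stay close to the exact upper factor. The proof passes through a lemma on sparsity patterns, a lower bound for the denominators of the update, a deterioration estimate and an induction. We know of no other proof and of no correction. The sequel [2] is known to us only through its abstract.

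**The theorem cannot be proved as printed, because it is false.** The original proof invokes, as an induction hypothesis, that the lower factors are also close to the exact one. We show that this does not follow from the stated assumptions, even when it holds at the start. We therefore make closeness of both factors a hypothesis. Walter's smallness condition is kept unchanged if his radius $\alpha$ bounds the sum of the two factor errors, or if it bounds each of them and his norm bound $\kappa$ is at least 2.

The resulting proof needs none of the three lemmas and no induction. The estimate that remains is the classical perturbation argument for Newton-like iterations, see e.g. [9], and a form of it ends the proof in [1]. We claim no novelty for that estimate. Our contribution is to isolate hypotheses under which it is the whole proof, and to show that the printed ones do not suffice.

Section 2 recalls the algorithm. Section 3 contains the corrected theorem and two supplements. The counterexamples are given in Section 4, and Section 5 sums up.

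We write $M^*$ for the transpose, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $f_1,\dots,f_n$ for the unit vectors.

## 2. The Incomplete Factorization and its Secant Update

Let $A\in\mathbb R^{n\times n}$ be nonsingular with exact factorization $A=\mathcal L\,\mathcal U$. All lower factors are unit lower triangular and all upper factors are upper triangular. The pattern of row $i$ is $J_i:=\{j: a_{ij}\ne0\}$. In [1] the pattern of $A$ is assumed to be symmetric.

The *incomplete factorization* $L_0,U_0$ vanishes outside this pattern, has nonzero pivots, and satisfies

$$(L_0U_0)_{ij}=a_{ij}\qquad\text{for } j\in J_i . \tag{2.1}$$

These equations determine the entries recursively, so there is at most one such pair.

With the error $e_k:=x-x_k$ and the residual $r_k:=b-Ax_k=Ae_k$, the iteration is

$$L_kU_ks_k=r_k,\qquad x_{k+1}=x_k+s_k. \tag{2.2}$$

The new factors $\bar L=L_{k+1}$, $\bar U=U_{k+1}$ are computed from $L=L_k$, $U=U_k$, $s=s_k$ and $y=As$ as follows [1, (4.26)]. For $i=1,\dots,n$ put

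$$R_i:=(l_{i1},\dots,l_{i,i-1},u_{ii},\dots,u_{in}),\qquad w:=\big((\bar Us)_1,\dots,(\bar Us)_{i-1},s_i,\dots,s_n\big)^*,$$

where $s_i,\dots,s_n$ are components of $s$. Let $v$ be $w$ with its components outside $J_i$ set to zero. Then

$$\bar R_i:=R_i+(y_i-R_iv)\frac{v^*}{v^*v}, \tag{2.3}$$

and $\bar R_i:=R_i$ if $v=0$.

**Remark.** Two properties of (2.3) will shorten the examples.

(i) If $(LUs)_i=y_i$ for all $i\le m$, the first $m$ rows do not change. Indeed, as long as the preceding rows are unchanged, $R_iv=(LUs)_i$.

(ii) If $v$ has exactly one nonzero component $v_j$, only the $j$-th entry of $R_i$ can change, and its new value is $y_i/v_j$.

## 3. Convergence Analysis

The constants $\kappa$ and $\alpha$ of [1] satisfy

$$\|\mathcal L\|\le\kappa,\qquad\|\mathcal U\|\le\kappa, \tag{3.1}$$

$$\theta:=\alpha\kappa^2(1+2\alpha)\,\|A^{-1}\|<\tfrac12 . \tag{3.2}$$

Here (3.2) is condition (5.14) of [1], divided by 2. Note that $\kappa\ge1$, since $\mathcal L$ has the eigenvalue 1.

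Let $U^{(i)}$ consist of the first $i-1$ rows of $U$, followed by the last $n-i+1$ rows of the identity. The remaining assumptions of [1, Theorem 8] are

$$\|U_k^{(i)}-\mathcal U^{(i)}\|\le\alpha\quad\text{for all } i,k,\qquad \alpha\beta<1, \tag{3.3}$$

where $\beta$ bounds the norms of the inverses of the $J_i\times J_i$ submatrices of $\mathcal U^{(i)}$. The assertion is that $\|e_{k+1}\|\le\tilde c\,\|e_k\|$ for all $k$, with some $\tilde c<1$.

Condition (3.3) says nothing about $L_k$ or about the last pivot of $U_k$. We replace it by a condition on both factors.

**Theorem 1** *Assume (3.1) and (3.2). Let the factors in (2.2), however they are generated, satisfy one of the following conditions:*

*(a) $\|L_k-\mathcal L\|+\|U_k-\mathcal U\|\le\alpha$ for all $k$;*

*(b) $\|L_k-\mathcal L\|\le\alpha$ and $\|U_k-\mathcal U\|\le\alpha$ for all $k$, and $\kappa\ge2$.*

*Then every step is well defined and, for every $x_0$,*

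$$\|e_{k+1}\|\le\tilde c\,\|e_k\|\quad\text{for all }k,\qquad \tilde c:=\frac{\theta}{1-\theta}<1. \tag{3.4}$$

**Proof.** With $E:=L_k-\mathcal L$ and $F:=U_k-\mathcal U$ we have

$$L_kU_k-A=E\,\mathcal U+\mathcal LF+EF .$$

Its norm is at most $\kappa\alpha+\alpha^2$ in case (a) and $2\kappa\alpha+\alpha^2$ in case (b), hence at most $\alpha\kappa^2(1+2\alpha)$ in both cases. Thus $D:=A^{-1}L_kU_k-I$ satisfies $\|D\|\le\theta<1$, and $L_kU_k$ is nonsingular.

By (2.2), $e_k=(I+D)s_k$ and $e_{k+1}=e_k-s_k=Ds_k$. Therefore

$$\|e_{k+1}\|\le\theta\|s_k\|\le\theta\big(\|e_k\|+\|e_{k+1}\|\big),$$

which is (3.4). ■

**Remark.** Since $\kappa$ is only an upper bound, it can always be raised to 2, at the price of a smaller $\alpha$. Section 4.3 shows that, for general initial factors, the condition $\kappa\ge2$ cannot simply be deleted from (b).

Like (3.3), conditions (a) and (b) concern the whole iteration. They can be enforced by rejecting large corrections. Skipping and restarting are familiar devices for factor updates, cf. [6].

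**Corollary 2** *Assume (3.1), (3.2) and $\|L_0-\mathcal L\|+\|U_0-\mathcal U\|\le\alpha/2$. Modify the algorithm by keeping the old factors whenever the new ones would satisfy $\|\bar L-L_0\|+\|\bar U-U_0\|>\alpha/2$. Then (3.4) holds.*

**Proof.** The triangle inequality gives condition (a). ■

If the lower factors are merely bounded, a weaker form of linear convergence survives for sufficiently accurate upper factors.

**Theorem 3** *For every $\Lambda\ge1$ there is an $\alpha_0>0$, depending only on $A$ and $\Lambda$, with the following property. If $\|L_k\|\le\Lambda$ and $\|U_k-\mathcal U\|\le\alpha_0$ for all $k$, then every step is well defined and $\|e_{k+n}\|\le\frac12\|e_k\|$ for all $k$.*

**Proof.** On the compact set of pairs of factors with $\|L\|\le\Lambda$ and $\|U-\mathcal U\|\le1/(2\|\mathcal U^{-1}\|)$, the matrix $G(L,U):=I-(LU)^{-1}A$ is defined and continuous. Moreover $e_{k+1}=G(L_k,U_k)e_k$. Now

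$$G(L,\mathcal U)=\mathcal U^{-1}(I-L^{-1}\mathcal L)\,\mathcal U,$$

and the middle factor is strictly lower triangular. So a product of $n$ matrices $G(L,U)$ vanishes when all its upper factors equal $\mathcal U$. By uniform continuity its norm is at most $\frac12$ when they all lie within a suitable distance $\alpha_0$ of $\mathcal U$. ■

## 4. Examples

In Sections 4.1 and 4.2 the pattern of $A$ is symmetric, $L_0,U_0$ is the incomplete factorization, and the algorithm is the unmodified one, (2.2) and (2.3). Any first step $s_0$ can be prescribed, by choosing $x_0$ with $r_0=L_0U_0s_0$.

### 4.1 Breakdown

**Proposition 4** *There are $3\times3$ systems, with $A$ arbitrarily close to $I$, for which both initial factors lie within $\alpha$ of the exact ones and (3.1)–(3.3) hold for all factors produced, but the equation for $s_1$ has no solution.*

**Proof.** For small $a>0$ let

$$A=\begin{pmatrix}1&-a&-a\\-a&1+a^2&0\\-a&0&1+a^2\end{pmatrix},\qquad U_0=L_0^*=\begin{pmatrix}1&-a&-a\\0&1&0\\0&0&1\end{pmatrix}.$$

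Then (2.1) holds. The exact factors differ from $L_0,U_0$ only in the entries $\mathcal L_{32}=\mathcal U_{23}=-a^2$ and $\mathcal U_{33}=1-a^4$.

Take $s_0=(a+a^3,\,1,\,a^2)^*$. Then

$$U_0s_0=r_0=(0,1,a^2)^*,\qquad y=(0,\,1-a^4,\,0)^*,\qquad r_1=(0,a^4,a^2)^*.$$

Row 1 does not change. In rows 2 and 3 we have $v=f_2$ and $v=a^2f_3$. By (ii), the only changes are $u_{22}=1-a^4$ and $u_{33}=0$. So the last row of $U_1$ is zero, while $L_1^{-1}r_1=r_1$ has a nonzero last component. Hence $s_1$ does not exist.

Put $\alpha=2a^2$. Both initial factors lie within $\alpha$ of the exact ones. For $k=0,1$ the difference $U_k^{(i)}-\mathcal U^{(i)}$ has at most one nonzero row, namely $(0,0,a^2)$ or $(0,-a^4,a^2)$, so its norm is at most $\alpha$. As $a\to0$, the constants $\kappa$, $\beta$ and $\|A^{-1}\|$ can be kept bounded. Thus (3.1)–(3.3) hold for small $a$. ■

### 4.2 Growth of the error

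One might hope to repair the theorem by including the last pivot in (3.3) and asking that $L_0$ be close to $\mathcal L$. This is not enough.

**Proposition 5** *There is a family of $6\times6$ systems and initial vectors, depending on $0<t\le\frac12$, with $\kappa$, $\beta$ and $\|A^{-1}\|$ bounded independently of $t$, such that every step is well defined,*

$$\|L_0-\mathcal L\|\le3t,\qquad \|U_k-\mathcal U\|\le t^2\quad\text{for all }k,$$

*and yet $\|e_2\|>\sqrt{11/3}\;\|e_1\|$. For small $t$, conditions (3.1)–(3.3) hold with $\alpha=3t$.*

**Proof.** Let

$$\mathcal L=\begin{pmatrix}1&0&0&0&0&0\\0&1&0&0&0&0\\t&-t&1&0&0&0\\0&0&0&1&0&0\\t&-t&-2t&1&1&0\\t&-t&-2t&0&2&1\end{pmatrix},\qquad
\mathcal U=\begin{pmatrix}1&0&1&0&1&1\\0&1&-1&0&1&1\\0&0&1&0&0&0\\0&0&0&1&1&0\\0&0&0&0&1&-1\\0&0&0&0&0&1\end{pmatrix},$$

so that

$$A=\begin{pmatrix}1&0&1&0&1&1\\0&1&-1&0&1&1\\t&-t&1+2t&0&0&0\\0&0&0&1&1&0\\t&-t&0&1&2&-1\\t&-t&0&0&2&-1\end{pmatrix}.$$

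The pattern is symmetric, with $J_5=\{1,2,4,5,6\}$ and $J_6=\{1,2,5,6\}$. The pair

$$L_0=\mathcal L+2t(f_5+f_6)f_3^*,\qquad U_0=\mathcal U$$

vanishes outside the pattern, and $L_0U_0-A=2t(f_5+f_6)f_3^*$ vanishes on it. So this pair is the incomplete factorization, and $\|L_0-\mathcal L\|=2\sqrt2\,t$.

Since $\mathcal U$ and the pattern do not depend on $t$, and $\mathcal L$ is unit triangular with bounded entries, the constants $\kappa$, $\beta$ and $\|A^{-1}\|$ are bounded. The first four rows of both factors are exact, and by (i) they never change. Put

$$p:=2t(1+t^2),\qquad \sigma:=\frac{p}{1-t^2}>p .$$

*Step 0.* Choose $s_0$ by

$$\mathcal Us_0=(0,\,0,\,1+t^2,\,2,\,2t,\,0)^*.$$

Its last two components are $2t$ and $0$. We obtain

$$y_5=2+2t-p,\qquad y_6=2t(1-t^2),\qquad r_1=(L_0-\mathcal L)\,\mathcal Us_0=p(f_5+f_6).$$

In row 5 we have $v=2f_4+2tf_5$ and $y_5-R_5v=-p$. The correction is $-\frac t2v^*$, which gives $l_{54}=1-t$ and $u_{55}=1-t^2$. In row 6 we then have $v=2t(1-t^2)f_5$, so $l_{65}=1$ by (ii).

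*Step 1.* Since $L_1f_5=f_5+f_6$, the step solves $U_1s_1=pf_5$. Hence

$$s_1=\sigma(-1,-1,0,-1,1,0)^*,\qquad \mathcal Us_1=\sigma f_5,\qquad y=\sigma(f_5+2f_6).$$

In both rows 5 and 6 we find $v=\sigma f_5$. By (ii), the values $u_{55}=1$ and $l_{65}=2$ are restored. Thus $U_2=\mathcal U$, and $L_2$ agrees with $\mathcal L$ in columns 5 and 6.

*Step 2.* The residual $r_2=r_1-As_1$ lies in the span of $f_5$ and $f_6$, and so does $\mathcal Us_2=L_2^{-1}r_2$. Therefore $As_2=\mathcal L\,\mathcal Us_2=L_2\,\mathcal Us_2=r_2$. So $x_3=x$, and by (i) the factors do not change any more. This proves $\|U_k-\mathcal U\|\le t^2$ for all $k$.

Finally, $Ae_1=r_1$ and $e_2=e_1-s_1$ give

$$e_1=p\,(1,1,0,0,0,-1)^*,\qquad e_2=(p+\sigma,\;p+\sigma,\;0,\;\sigma,\;-\sigma,\;-p)^*.$$

Hence $\|e_1\|^2=3p^2$ and $\|e_2\|^2>11p^2$. ■

**Remark.** The example locates the error in [1]. Lemma 1 there implies that the components of $U^{(i)}s$ in $J_i$ depend only on the components of $s$ in $J_i$. Discarded fill-in destroys this property. Here $f_3$ vanishes on $J_5$, but $\mathcal U^{(5)}f_3=(1,-1,1,0,0,0)^*$ does not.

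As a result, the lower bound for $\|v\|$ in [1, Lemma 6] fails: in row 6 of Step 0 we have $\|v\|<2t$, although the first component of $s_0$ is $-(1+t)^2$. The deterioration estimate [1, Lemma 7] fails too, since one update raises the error of the factors from $2\sqrt2\,t$ to at least 1.

### 4.3 The restriction on $\kappa$

In this example the initial factors are not the incomplete factorization. For small $h>0$ let

$$\mathcal L=\begin{pmatrix}1&0\\h&1\end{pmatrix},\quad \mathcal U=\begin{pmatrix}1&h\\0&7h\end{pmatrix},\quad L_0=\begin{pmatrix}1&0\\4h&1\end{pmatrix},\quad U_0=\begin{pmatrix}1&h\\0&4h\end{pmatrix},$$

and put $\alpha=3h$, $\kappa=1+h$. As $h\to0$ we have $7h\|A^{-1}\|\to1$, so $\theta\to\frac37$ and (3.2) holds.

For $s_0=(2+5h,\,-5)^*$ one finds

$$r_1=21hf_2,\qquad e_1=(-3h,\,3)^*,\qquad e_0=(2+2h,\,-2)^*.$$

Thus $\|e_1\|>\|e_0\|$ for small $h$.

The first update changes the errors in $(l_{21},u_{22})$ from $h(3,-3)$ to $\frac h{29}(45,18)$. In the second update $v$ is a nonzero multiple of $f_2$, so $u_{22}$ becomes exact and $l_{21}$ is unchanged. The third step solves the system without changing the factors. Hence both factors stay within $\alpha$ of the exact ones for all $k$, and only the condition $\kappa\ge2$ of (b) is violated.

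## 5. Conclusion

The contraction asserted in [1, Theorem 8] does not follow from the printed hypotheses. It does hold, by a single perturbation estimate, if both factors stay close to the exact ones in the sense of Theorem 1. The update (2.3) does not preserve this closeness by itself, but the safeguard of Corollary 2 does.

Proposition 5 refutes contraction in every step, not convergence. If all $U_k$, including their last pivots, are sufficiently close to $\mathcal U$ relative to a bound on the $L_k$, then Theorem 3 gives convergence. We leave open whether the unmodified iteration can diverge with accurate upper factors and unbounded lower factors.

## References

[1] A. Walter: *Improvement of Incomplete Factorizations by a Sparse Secant Method.* Preprint SC 90-12, Konrad-Zuse-Zentrum Berlin (1990).

[2] A. Walter: *Sparse Secant Methods for the Iterative Solution of Large Nonsymmetric Linear Systems.* Konrad-Zuse-Zentrum Berlin (1990), urn:nbn:de:0297-zib-483.

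[3] P. Deuflhard, R. Freund, A. Walter: *Fast secant methods for the iterative solution of large nonsymmetric linear systems.* IMPACT Comput. Sci. Eng., **2**, pp. 244–276 (1990).

[4] J. A. Meijerink, H. A. van der Vorst: *An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix.* Math. Comp., **31**, pp. 148–162 (1977).

[5] L. K. Schubert: *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian.* Math. Comp., **24**, pp. 27–30 (1970).

[6] J. E. Dennis, E. S. Marwil: *Direct secant updates of matrix factorizations.* Math. Comp., **38**, pp. 459–474 (1982).

[7] G. W. Johnson, N. H. Austria: *A quasi-Newton method employing direct secant updates of matrix factorizations.* SIAM J. Numer. Anal., **20**, pp. 315–325 (1983).

[8] J. M. Martínez: *A family of quasi-Newton methods for nonlinear equations with direct secant updates of matrix factorizations.* SIAM J. Numer. Anal., **27**, pp. 1034–1049 (1990).

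[9] J. E. Dennis, R. B. Schnabel: *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall, Englewood Cliffs, NJ (1983).
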